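\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\en}{\mathit{en}}
\newcommand{\Ext}{\mathsf{Ext}}
\newcommand{\Pre}{\mathsf{Pre}}
\newcommand{\Post}{\mathsf{Post}}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\RTS}{\mathrm{RTS}}
\newcommand{\tr}[1]{\xrightarrow{#1}}
\newcommand{\head}[1]{\par\smallskip\noindent\textbf{#1.}\ }

\title{Stubborn Transaction Reduction:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Stubborn transaction reduction (Laarman, 2018) merges the steps of a thread
into atomic transactions, using stubborn sets to decide per state which steps
commute. Its main theorem says that invariants are preserved. The published
proof goes through monotonicity lemmas and a separate reduction theorem for
commutativity up to bisimulation.

A three-thread example shows that the published definitions do not preserve
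invariants: the definition of right movers lacks a condition that the
published proof uses. With this one condition added, we prove the theorem from
scratch in about a page, by taking a shortest error path with the fewest
context switches. The theorem then needs no termination proviso.

The same proof covers searches that force a thread to continue after its
commit. Here we assume that post-phases terminate, that the stubborn set of a
left mover contains all actions of its thread, and that other threads cannot
lift the obligation to continue. Examples show that neither of the last two
assumptions can be dropped.
\end{abstract}

\section{Introduction}

Transaction reduction~\cite{lipton} lets a thread run without interruption
through a sequence of steps of the following shape:
\begin{itemize}
\item a \emph{pre-phase} of right movers, which can be postponed past other threads,
\item one arbitrary step, the \emph{commit}, and
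\item a \emph{post-phase} of left movers, which can be advanced past other threads.
\end{itemize}
Classically, a mover has to commute with everything that the other threads
might ever do. Laarman~\cite{str} asks only that it commute with what they can
still do from the current state, and certifies this with stubborn
sets~\cite{valmari}. His main theorem~\cite[Th.~3]{str} states that the
resulting reduced system satisfies the same invariants as the full one.

The theorem needs a correction. Consider the following three threads, where
all variables start at $0$ and $[g]\,s$ is an atomic statement $s$ with
guard~$g$:
\begin{equation}\label{eq:prog}
\underbrace{x:=1}_{\alpha};\ x:=0
\quad\|\quad
\underbrace{y:=1}_{\beta};\ y:=0
\quad\|\quad
\underbrace{[x=1\wedge y=1]\ e:=1}_{\gamma}.
\end{equation}
The path $\alpha\beta\gamma$ violates the invariant $e=0$. But neither
$\alpha$ nor $\beta$ enables $\gamma$ on its own, and the definitions
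of~\cite{str} accept both as right movers in the initial state. The reduced
system therefore never interrupts the first two threads, and it misses the
error (Sec.~\ref{sec:comparison} has the details). \emph{So the theorem cannot
be proved as printed.} The missing condition is that the stubborn set of a
right mover still keeps the other threads out \emph{after} the step. The proof
in~\cite{str} uses this condition, but the definition does not demand it.

Once it is added, a direct argument suffices. Take a shortest error path from
a state of the reduced system, with as few context switches as possible. If
its first thread commits before being interrupted, then the reduced search
gets closer to the error. Otherwise the first steps are all right movers. They
can be postponed until that thread runs again, which saves a context switch,
or dropped if it never does. Left movers serve only to finish a committed
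transaction without moving away from the error.

This paper contributes:
\begin{enumerate}
\item A self-contained proof of \cite[Th.~3]{str} with corrected right movers,
  and without its termination proviso (Corollary~\ref{cor:main}).
\item By the same proof, a version for searches that enforce post-phases. It
  assumes termination, a corrected left mover, and that enforcement persists
  under steps of other threads (Theorem~\ref{th:main}).
\item Counterexamples for the omission of each condition that we add.
\end{enumerate}
All proofs are in Appendix~\ref{app:proofs}. They use no outside result.

\section{Preliminaries}\label{sec:prelim}

The notions in this section are those of~\cite{str}.

\head{Concurrent transition systems}
Let $P$ be a finite set of threads. A system
$\TS=\langle S,T,A,\sigma_0\rangle$ has states $S$, actions
$A=\biguplus_{i\in P}A_i$, steps $T\subseteq S\times A\times S$ and an initial
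state $\sigma_0$. The set $S$ may be infinite and actions may be
non-deterministic. We write $\sigma\tr{w}\tau$ for a path labelled by
$w\in A^*$, and $\en(\sigma)$ for the actions enabled in $\sigma$. With respect
to a thread $i$, a path is \emph{local} if all its actions are in $A_i$ and
\emph{remote} if none is. A \emph{context switch} is a pair of adjacent steps
by different threads.

\head{Invariants}
Fix $\varphi\subseteq S$. A system satisfies $\Box\varphi$ if all its reachable
states are in $\varphi$. An \emph{error path} is a path of $\TS$ that ends
outside $\varphi$. The set $A_\ominus$ consists of the actions that label some
step leaving $\varphi$, and $A_\oplus$ of those that label some step entering
$\varphi$.

\head{Semi-stubborn sets}
We say that $\alpha$ \emph{right-commutes} with $\beta$, and that $\beta$
\emph{left-commutes} with $\alpha$, if $\sigma\tr{\alpha\beta}\tau$ implies
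$\sigma\tr{\beta\alpha}\tau$ for all $\sigma,\tau$. For
$\alpha\notin\en(\sigma)$, a \emph{necessary enabling set} (NES) of $\alpha$ in
$\sigma$ is a set of actions that meets every path from $\sigma$ to a state
enabling $\alpha$. A set $B\subseteq A$ is \emph{right (left) semi-stubborn} in
$\sigma$ if:
\begin{description}
\item[D1] every $\alpha\in B\setminus\en(\sigma)$ has a NES in $\sigma$ that is
  contained in $B$, and
\item[D2] every $\alpha\in B\cap\en(\sigma)$ right-commutes (left-commutes)
  with every $\beta\notin B$.
\end{description}

\head{Dynamic movers}
A step $\sigma\tr{\alpha}\sigma'$ of thread $i$ is a \emph{right mover} if
there is a right semi-stubborn set $B$ in $\sigma$ with
\[
B\cap\en(\sigma)=\{\alpha\}\quad\text{and}\quad B\cap\en(\sigma')\subseteq A_i .
\]
A state $\sigma$ is a \emph{left mover} for $i$ if there is a left
semi-stubborn set $B$ in $\sigma$ with
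\[
B\cap\en(\sigma)=A_i\cap\en(\sigma).
\]
In both cases we call $B$ a \emph{witness}.

\section{Corrected Transaction Reduction}\label{sec:str}

We first strengthen the movers and state the only commutation property that we
need. Then we define the reduced system and state the reduction theorem.

\subsection{Closed movers}

\begin{definition}[Closed movers]
A right mover $\sigma\tr{\alpha}\sigma'$ of thread $i$ is \emph{closed} if it
has a witness $B$ satisfying \textbf{R}. A left mover for $i$ is \emph{closed}
if it has a witness $B$ satisfying \textbf{L}.
\begin{description}
\item[R] Every action in $B\setminus A_i$ has a NES in $\sigma'$ that is
  contained in $B$.
\item[L] $A_i\subseteq B$.
\end{description}
\end{definition}

Condition \textbf{R} holds automatically if the NES chosen for an action is
always the set of all actions that can enable it in some state. A closed mover
can be moved past a whole remote path at once.

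\begin{lemma}\label{lem:move}
Let $\alpha\in A_i$ and let $w$ be remote for $i$.
\begin{enumerate}
\item[(a)] If $\sigma\tr{\alpha}\sigma'$ is a closed right mover and
  $\sigma'\tr{w}\tau$, then $\sigma\tr{w\alpha}\tau$.
\item[(b)] If $\sigma$ is a closed left mover for $i$ and
  $\sigma\tr{w\alpha}\tau$, then $\sigma\tr{\alpha w}\tau$.
\end{enumerate}
\end{lemma}

\subsection{Reduced transaction systems}

Call a state $\sigma$ \emph{eligible} for $i$ if it is a left mover for $i$ and
$A_i\cap\en(\sigma)\cap A_\oplus=\emptyset$. In \cite[Def.~2]{str}, a committed
thread may enter the post-phase at an eligible state, but it may always end its
transaction instead. To profit from left movers, a search has to withhold the
second option in some states. We make these states a parameter.

\begin{definition}[Transaction system]\label{def:ts}
For each thread $i$, fix a set $K_i$ of states that are eligible and closed
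left movers for $i$. The system $\TS'$ has states $\langle\sigma,h\rangle$ with
$\sigma\in S$ and $h\in\{\Ext,\Pre,\Post\}^P$, and it starts in
$\langle\sigma_0,\Ext^P\rangle$. A step $\sigma\tr{\alpha}\sigma'$ of thread
$i$ keeps $h_j$ for $j\neq i$ and updates $h_i$ as follows.
\begin{itemize}
\item If $h_i\neq\Post$, the step is a closed right mover and
  $\alpha\notin A_\ominus$, then it sets $\Pre$.
\item Otherwise it may set $\Post$ if $\sigma'$ is eligible for $i$, and it may
  set $\Ext$ if $\sigma'\notin K_i$.
\end{itemize}
\end{definition}

Some update is always available. With all $K_i=\emptyset$, this is
\cite[Def.~2]{str}, except that right movers have to be closed.

Write $\hookrightarrow_i$ for the steps of thread $i$ in $\TS'$ during which all
other threads have phase $\Ext$. The \emph{reduced transaction system} $\RTS$
has the states and initial state of $\TS'$. Its steps are the non-empty
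$\hookrightarrow_i$-paths, for any $i$, on which $h_i=\Ext$ holds at both ends
and nowhere in between. In both systems, $\varphi$ is evaluated on the
component $\sigma$.

\begin{theorem}[Reduction]\label{th:main}
Suppose that for every thread $i$:
\begin{description}
\item[T] if $\sigma\in K_i$ and $\TS'$ reaches some $\langle\sigma,h\rangle$
  with $h_i=\Post$, then a local path leads from $\sigma$ to a state outside
  $K_i$;
\item[C] remote steps do not leave $K_i$.
\end{description}
Then $\TS\models\Box\varphi\iff\TS'\models\Box\varphi\iff\RTS\models\Box\varphi$.
\end{theorem}

The termination proviso of \cite[Th.~3]{str} asks that thread $i$ can get from
$\Post$ to $\Ext$ by $\hookrightarrow_i$-steps. It implies \textbf{T}, because a
step that sets $\Ext$ ends outside $K_i$.\footnote{Read over all syntactic
states, that proviso cannot be met with two or more threads: no
$\hookrightarrow_i$-step leaves a state in which every thread is in $\Post$. The
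reduction theorem on which \cite{str} relies asks instead for steps of thread
$i$ in $\TS'$. This form implies \textbf{T} as well, even when it is required of
reachable states only.}
For $K_i=\emptyset$, both \textbf{T} and \textbf{C} are vacuous, and we obtain
the corrected form of the published theorem.

\begin{corollary}\label{cor:main}
If right movers are required to be closed, then the transaction system
of~\cite{str} and its reduced system satisfy the same invariants $\Box\varphi$
they were built for. No termination proviso is needed.
\end{corollary}

The opposite extreme, to stay in the post-phase whenever
Definition~\ref{def:ts} permits, satisfies \textbf{C} too. This is
\cite[Lemma~1]{str} for closed movers. The proof of Theorem~\ref{th:main} does
not use it.

\begin{lemma}\label{lem:greedy}
The set of all states that are eligible and closed left movers for $i$
satisfies \textbf{C}.
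\end{lemma}

Remote steps do not change the program counter of $i$. So \textbf{C} survives
when one removes from this set all states in which $i$ is at chosen locations,
for example to cut loops as in~\cite{vmcai}.

Finally, the search algorithm of~\cite{str} enforces termination only on the
states that it visits, and it does not ensure \textbf{C}. A variant of the
theorem fits this situation, if other threads cannot disable post-phase steps.
Call $\sigma$ \emph{external} if $\RTS$ reaches $\langle\sigma,\Ext^P\rangle$.
Call $\sigma$ \emph{$i$-committed} if $\sigma\in K_i$ and a
$\hookrightarrow_i$-path leads from an external state to $\sigma$ with
$h_i=\Post$.

\begin{theorem}\label{th:variant}
The conclusion of Theorem~\ref{th:main} also holds if for every thread $i$:
\begin{description}
\item[T$'$] from every $i$-committed state, a local path leads out of $K_i$;
\item[N] if $\sigma\in K_i$, $\sigma\tr{\alpha}\sigma'$ is local and
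  $\sigma\tr{w}\tau$ is remote, then $\sigma'\tr{w}\tau'$ and
  $\tau\tr{\alpha}\tau'$ for some $\tau'$.
\end{description}
\end{theorem}

\section{Comparison with the Original Theorem}\label{sec:comparison}

We show that \textbf{R}, \textbf{L} and \textbf{C} cannot be omitted, and then
compare the proofs. In the examples, variables start at $0$ and a finished
thread has an idle self-loop.

\head{Right movers need R}
Take program~\eqref{eq:prog} with the invariant $e=0$, and let thread~3 idle at
any time. Use the definitions of~\cite{str}, that is, drop \textbf{R} and let
all $K_i=\emptyset$. Every thread always has an enabled action, so it can go
from $\Post$ to $\Ext$ in one step. Post-phases thus terminate.

In the initial state, let $B=A_1\cup\{\gamma\}$. Only $\alpha$ is enabled in
$B$, and $\{\alpha\}$ is a NES for all other members. Moreover, $\alpha$
commutes in both directions with every action outside $B$. After $\alpha$ we
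still have $y=0$, so the enabled members of $B$ are in $A_1$. Hence $\alpha$ is
a right mover and must set $\Pre$. By symmetry, so must $\beta$.

A transaction from the initial state therefore either only idles, or finishes
thread~1 with $x=0$, or finishes thread~2 with $y=0$. In the last two cases
$\gamma$ is disabled forever. So $\RTS$ satisfies the invariant and $\TS'$ does
not. This refutes \cite[Th.~3]{str}, with the proviso read as in the footnote
above, and \cite[Th.~4]{str}, which has the same conclusion and no proviso.

The faulty step is in the proof of \cite[Lemma~2]{str}. It applies \textbf{D1}
in the target state of the right mover, where \textbf{D1} was not assumed.
Condition \textbf{R} is exactly the instance used there.

\head{Enforced post-phases need L}
In this example and the next, thread~1 starts with $a\colon x:=1$ and arrives
at a location $\ell$, thread~2 is $d\colon[x=1]\ y:=1$, and $K_2=\emptyset$. As
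$a$ enables $d$, it is not a right mover.

At $\ell$, let thread~1 finish by either $b\colon\mathit{skip}$ or
$c\colon[y=1]\ e:=1$, and take the invariant $e=0$. Let $K_1$ consist of the two
reachable states at $\ell$. Both are eligible, with witness $\{a,b\}$ for $y=0$
and $\{a,b,c,d\}$ for $y=1$. Conditions \textbf{T} and \textbf{C} hold. Yet
$\RTS$ executes $ab$ atomically and misses the error path $adc$.

\head{Enforced post-phases need C}
Now let thread~1 at $\ell$ either loop on $c\colon\mathit{skip}$ or finish by
$b\colon[y=0]\ x:=0$, and take the invariant $y=0$. Let $K_1=\{\rho\}$, where
$\rho$ is the state after $a$. It is eligible and closed, with witness $A_1$:
the action $b$ left-commutes with $d$ because $db$ is never executable.
Condition \textbf{T} holds through $b$. Yet the only transactions from the
initial state are $ac^*b$, possibly followed by idling, so $\RTS$ misses the
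error path $ad$. The algorithm of~\cite{str} cuts post-phases in bottom strongly
connected components. That does not help here, as $b$ leaves the component of
$\rho$.

\head{The two proofs}
Laarman reorders paths of the phase-annotated system $\TS'$. Moving a step can
change its phase. He therefore proves that semi-stubborn sets and both kinds of
movers persist, introduces a bisimulation per thread, and verifies nine
premises of a reduction theorem from~\cite{vmcai}, whose proof comes on top.

We reorder paths of $\TS$ only, and read the phases afresh along the initial
steps of the new path. It does not matter whether a postponed step is still
classified as a right mover. This removes the persistence of right movers, the
bisimulations and the auxiliary reduction theorem.

The gain does not come from assuming more than the original proof uses. We use
right movers only through Lemma~\ref{lem:move}(a), which also follows by
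iterating the statement of \cite[Lemma~2]{str}. Our argument thus proves the
published theorem, with its definitions unchanged, for every system in which
that lemma is true.

\section{Related Work}

Movers are due to Lipton~\cite{lipton}. Lamport and Schneider~\cite{pretending}
and Cohen and Lamport~\cite{tla} extended his reduction to further properties.
The practice of postponing uncommitted transactions and completing committed
ones comes from this line of work. Flanagan and Qadeer~\cite{fq} brought
pre- and post-commit phases to software model checking, and Levin et
al.~\cite{levin} studied the ignoring problem for transactions. G\"unther et
al.~\cite{vmcai} made movers state-dependent. Their work and
Laarman's~\cite{str} are the closest to ours, and the reduction studied here is
Laarman's.

Our proof borrows from stubborn set theory~\cite{valmari,stop}.
Lemma~\ref{lem:move} is the usual consequence of \textbf{D1} and \textbf{D2}.
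It is also standard there to argue on the length of an error path, either
advancing one of its steps or inserting a new one. Counting context switches is
familiar from context-bounded model checking~\cite{qr}. We claim no novelty for
these devices, only for their use to shorten this proof and for the correction.
Neele et al.~\cite{neele} repaired a different flaw, in stutter-preserving
stubborn set reduction.

Recently, Gangamreddypalli et al.~\cite{gang} proved a reduction theorem for
structured programs with typed movers, and Enea et al.~\cite{enea} studied the
complexity of deciding whether given atomic blocks are sound. Both start from a
fixed commutativity relation, whereas the movers here depend on the state.

\section{Conclusion}

Stubborn transaction reduction preserves invariants once right movers are
closed, and one commutation lemma and a minimal error path suffice to prove it.
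Enforced post-phases are sound for closed left movers under \textbf{T} and
\textbf{C}, or under \textbf{T$'$} and \textbf{N}. We have not verified the
subsumption check in the search algorithm of~\cite{str}, and we have not
examined whether its implementation is affected by our examples.

\appendix
\section{Correctness Proofs}\label{app:proofs}

We recall each statement before proving it. The first two proofs together are
the complete proof of the main theorem.

\head{Lemma~\ref{lem:move}}
\emph{Let $\alpha\in A_i$ and let $w$ be remote.
(a)~If $\sigma\tr{\alpha}\sigma'$ is a closed right mover and
$\sigma'\tr{w}\tau$, then $\sigma\tr{w\alpha}\tau$.
(b)~If $\sigma$ is a closed left mover for $i$ and $\sigma\tr{w\alpha}\tau$,
then $\sigma\tr{\alpha w}\tau$.}

\begin{proof}
Let $B$ be a witness with \textbf{R} in case~(a), and with \textbf{L} in
case~(b). In the state where $w$ starts, every action of $B\setminus A_i$ is
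disabled and has a NES inside $B$, by \textbf{R} in~(a) and by \textbf{D1}
in~(b). So $w$ contains no action of $B$, since the first one would have to be
preceded by another.

In both cases $\alpha\in B\cap\en(\sigma)$. In~(a) this holds by definition.
In~(b), $\alpha\in B$ by \textbf{L}, and $\alpha$ is enabled after a path that
avoids $B$, so $\alpha\in\en(\sigma)$ by \textbf{D1}. Now \textbf{D2} lets us
swap $\alpha$ with the actions of $w$, one at a time. \qed
\end{proof}

\head{Theorem~\ref{th:main}}
\emph{Under \textbf{T} and \textbf{C}, we have
$\TS\models\Box\varphi\iff\TS'\models\Box\varphi\iff\RTS\models\Box\varphi$.}

\begin{proof}
The paths of $\TS'$ are those of $\TS$ with phases attached, and every step of
$\RTS$ is a path of $\TS'$. So it suffices to assume an error path from
$\sigma_0$ and to find an external state outside $\varphi$.

Call a state an \emph{anchor} if it is external or $i$-committed for some $i$.
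Definition~\ref{def:ts} gives:
\begin{itemize}
\item[$(*)$] When thread $i$ runs alone from an external state, any step that
  does not set $\Pre$ ends in an external or $i$-committed state. In
  particular, this holds for every local step from an $i$-committed state.
\end{itemize}
Indeed, the step may set $\Ext$ if it ends outside $K_i$, and $\Post$ if it ends
inside. As $\sigma_0$ is an anchor, there is a least $n$ such that an error path
of length $n$ starts in an anchor. Two claims finish the proof.

\smallskip\noindent
\emph{Claim 1: some error path of length $n$ starts in an external state.}

Let $\rho_0\tr{w}\tau_0$ be an error path of length $n$ with $\rho_0$
$i$-committed. Then $w$ is remote for $i$. Otherwise Lemma~\ref{lem:move}(b)
moves its first local step to the front, and by $(*)$ the rest is a shorter
error path from an anchor.

Hence $\TS'$ reaches $\tau_0$ with $h_i=\Post$, and $\tau_0\in K_i$ by
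\textbf{C}. By \textbf{T}, there is a local path
$\tau_0\tr{\alpha_1}\tau_1\cdots\tr{\alpha_m}\tau_m$ with $\tau_m\notin K_i$. We
pull its steps in front of $w$. Suppose that $\rho_k$ is $i$-committed and that
$\rho_k\tr{w}\tau_k$ is an error path. Then $\tau_k\in K_i$ by \textbf{C}, so
$k<m$ and $\alpha_{k+1}\notin A_\oplus$. Thus $\tau_{k+1}\notin\varphi$, and
Lemma~\ref{lem:move}(b) gives
\[
\rho_k\tr{\alpha_{k+1}}\rho_{k+1}\tr{w}\tau_{k+1}.
\]
By $(*)$, $\rho_{k+1}$ is external or $i$-committed. The second case can recur
only while the index is below $m$. So some $\rho_k$ is external, and
$\rho_k\tr{w}\tau_k$ is the required path.

\smallskip\noindent
\emph{Claim 2: $n=0$.}

Suppose $n>0$. Among the error paths of length $n$ from external states, take
one with the fewest context switches. Let $i$ be the thread of its first step.
Write its label as $uwv$, where $u$ is the longest local prefix and $w$ is the
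longest remote word following it. So $v$ is empty or starts with an action of
$i$.

Run $u$ in $\TS'$ from the external start. Every step sets $\Pre$, for otherwise
$(*)$ gives an anchor with a shorter error path. So all steps of $u$ are closed
right movers with actions outside $A_\ominus$. Applying Lemma~\ref{lem:move}(a)
to them, last step first, gives a path labelled $wuv$ with the same start and
end.

If $v$ is empty, then $w$ alone is a shorter error path, since $u$ cannot leave
$\varphi$. If $v$ is not empty, then neither is $w$, and $wuv$ has one context
switch fewer than $uwv$. Both cases contradict our choice. \qed
\end{proof}

\head{Lemma~\ref{lem:greedy}}
\emph{If $\sigma$ is eligible and a closed left mover for $i$, and
$\sigma\tr{\beta}\sigma'$ is remote, then the same holds for $\sigma'$.}

\begin{proof}
Let $B\supseteq A_i$ be a witness in $\sigma$. Then $\beta\notin B$. Suppose
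that $\gamma\in B$ is enabled after a path from $\sigma'$ that avoids $B$. By
\textbf{D1}, $\gamma\in\en(\sigma)$. By \textbf{D2}, $\gamma$ left-commutes with
the actions of that path, so also $\gamma\in\en(\sigma')$. Hence $B$ is a NES in
$\sigma'$ for each of its disabled members, which is \textbf{D1} in $\sigma'$.
The empty path gives
$B\cap\en(\sigma')\subseteq B\cap\en(\sigma)=A_i\cap\en(\sigma)$. With
$A_i\subseteq B$, this inclusion yields \textbf{D2} in $\sigma'$, the equality
$B\cap\en(\sigma')=A_i\cap\en(\sigma')$, and its disjointness from $A_\oplus$.
\qed
\end{proof}

\head{Theorem~\ref{th:variant}}
\emph{The conclusion of Theorem~\ref{th:main} holds under \textbf{T$'$} and
\textbf{N}.}

\begin{proof}
Conditions \textbf{T} and \textbf{C} were used only in Claim~1, once the error
path $\rho_0\tr{w}\tau_0$ was known to be remote. At that point, use
\textbf{T$'$} to take a local path
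$\rho_0\tr{\alpha_1}\rho_1\cdots\tr{\alpha_m}\rho_m$ on which $\rho_m$ is the
first state outside $K_i$. Then $\rho_m$ is external and no $\alpha_k$ is in
$A_\oplus$. Applying \textbf{N} repeatedly gives $\rho_k\tr{w}\tau_k$ and
$\tau_{k-1}\tr{\alpha_k}\tau_k$ for $k=1,\dots,m$. So $\tau_m\notin\varphi$, and
$\rho_m\tr{w}\tau_m$ proves Claim~1. \qed
\end{proof}

\end{document}
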